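\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Kg}{K_{\mathrm{geo}}}
\newcommand{\Kc}{K_{\mathrm{conf}}}
\DeclareMathOperator{\av}{av}

\title{Optimal distribution-free change detection\\ and the price of perfect validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A change detection procedure is perfectly valid
  if its time to false alarm has the same distribution for all IID data.
  For given pre-change and post-change distributions,
  we find the exactly optimal perfectly valid procedures.
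  We then show that perfect validity adds only a constant to Shiryaev's optimal average delay,
  and we compute this constant.
  Procedures based on conformal p-values pay a strictly larger constant,
  and the conformal CUSUM procedure pays at least a constant factor.
\end{abstract}

\section{Introduction}

The classical theory of change detection rests on exact optimality results.
Page's CUSUM procedure \cite{Page} minimizes Lorden's worst-case delay \cite{Lorden,Moustakides},
and the Shiryaev--Roberts procedure minimizes the average delay \cite{Shiryaev,PT},
whose optimal value is known up to a vanishing term \cite{TPP}.
These procedures control false alarms only if the pre-change distribution $Q_0$ is specified correctly.

Vovk, Nouretdinov, and Gammerman \cite{VNG} treat $Q_0$ and the post-change distribution $Q_1$ as a soft model,
to be used for measuring efficiency but not trusted for validity.
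They show that their conformal CUSUM procedure is \emph{perfectly valid}:
for any IID observations, its false alarms are distributed exactly as those of Page's procedure under $Q_0$.
Their efficiency result is a preliminary bound in the Bernoulli case.
This leaves two basic questions.
What is the best perfectly valid procedure?
And how much slower is it than the best procedure that is allowed to trust $Q_0$?

We answer both.
For every prescribed distribution of the time to false alarm,
the classical statistics with recursively defined permutation thresholds
are exactly optimal among all perfectly valid procedures,
at all times simultaneously (Theorem~\ref{thm:exact}).
This needs no asymptotics and no regularity conditions.
For the second question, let $d(\gamma)+o(1)$ be the classical optimal average delay
when the mean time to false alarm is $\gamma\to\infty$.
The optimum over perfectly valid procedures, with no training sample,
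is $d(\gamma)+K+o(1)$ for an explicit finite constant $K$ (Theorem~\ref{thm:price}).
The same theorem gives the constants for geometric run lengths and for conformal procedures.

Distribution-free detection based on ranks has a long history; see, e.g., Gordon and Pollak \cite{GP}.
The strongest optimality results for conformal detection that we know are due to Bhattacharyya and Ramdas \cite{BR};
see also \cite{SR}.
They do not need a soft model,
but they determine only the leading term of the delay, for changepoints tending to infinity.
Data-dependent permutation limits were used by Chen, Zi, and Zou \cite{CZZ} and Wu \cite{Wu}
to calibrate control charts;
what is new in Theorem~\ref{thm:exact} is optimality.
That theorem is a sequential counterpart of Lehmann and Stein's \cite{LS} theorem on permutation tests.
For Brownian motion with a known law,
the optimality of barrier rules among stopping times with a given distribution is studied in \cite{BEES},
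and the device of comparing measures after cutting off their tails appears in, e.g., \cite{DFPS}.

We give the definitions in Sect.~\ref{sec:def} and the optimal procedures in Sect.~\ref{sec:exact}.
The price of perfect validity is stated in Sect.~\ref{sec:price}
and computed in two special cases in Sect.~\ref{sec:special}.
In Sect.~\ref{sec:CUSUM} we compare the conformal CUSUM procedure with the optimum,
and Sect.~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.
As in \cite{VNG}, ``under randomness'' means ``for IID observations with an arbitrary distribution''.

\section{Perfectly valid and conformal procedures}
\label{sec:def}

The observations $z_1,z_2,\dots$ take values in a measurable space $\mathbf Z$.
The soft model consists of two distributions $Q_0\ne Q_1$
with likelihood ratio $L:=\mathrm dQ_1/\mathrm dQ_0\in(0,\infty)$; we set $L_n:=L(z_n)$.
Under $\P_\nu$ the observations are independent,
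the first $\nu$ of them coming from $Q_0$ and the rest from $Q_1$.
Thus $\P_\infty=Q_0^\infty$ and $\P_0=Q_1^\infty$.

A \emph{procedure} is a stopping time $\tau\ge1$,
which may use random numbers independent of the observations.
It is \emph{perfectly valid} if its \emph{survival sequence}
\[
  s_n:=P^\infty(\tau>n),\qquad n=0,1,\dots,
\]
is the same for all probability measures $P$ on $\mathbf Z$.
This is also the usual meaning of ``distribution-free'' for control charts.
The \emph{average run length} (ARL) of $\tau$ is $\E_\infty\tau$.

Worst-case criteria are of no use for perfectly valid procedures,
since the expected delay for $\nu=0$ always equals the ARL.
Our main criterion is Shiryaev's \emph{average delay}, defined when the ARL is finite:
\[
  D(\tau):=\frac{Y(\tau)}{\E_\infty\tau},
  \qquad
  Y(\tau):=\sum_{\nu=0}^\infty\E_\nu(\tau-\nu)^+.
\]
It corresponds to the uniform prior on the changepoint.
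It is also the delay in detecting a distant change
when $\tau$ is restarted from scratch after each false alarm \cite{PT}.

Order the observations by their values $L_n$,
breaking ties by independent uniform tags attached to the observations once and for all.
The \emph{conformal p-values} are
\[
  p_n:=\frac{|\{i<n: z_i\text{ is above }z_n\}|+\theta_n}{n},
\]
where the $\theta_n$ are independent and uniform on $[0,1]$.
Given the observations, they have the same joint distribution
as the usual smoothed p-values for the nonconformity measure $L$.
Under randomness they are independent and uniform \cite{VGS}.
The p-values $p_1,\dots,p_\nu$ encode the order of $z_1,\dots,z_\nu$,
whereas later p-values depend on these tagged observations only through their bag.
Therefore,
\begin{equation}\label{eq:indep}
  (p_1,\dots,p_\nu)\text{ and }(p_{\nu+1},p_{\nu+2},\dots)\text{ are independent under }\P_\nu.
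\end{equation}
A procedure is \emph{conformal} if it uses the observations only through these p-values.
Every conformal procedure is perfectly valid.

The betting function of \cite{VNG} is the decreasing function
\[
  f(p):=\sup\{t:Q_0(L>t)\ge p\}.
\]
If $p$ is uniform, $f(p)$ is distributed as $L$ under $Q_0$.
With $S_n:=f(p_1)\cdots f(p_n)$, the first alarm of the \emph{conformal CUSUM procedure} is
\begin{equation}\label{eq:CUSUM}
  \tau_c:=\min\Bigl\{n:\max_{0\le i<n}S_n/S_i\ge c\Bigr\}.
\end{equation}

\section{Exactly optimal procedures}
\label{sec:exact}

For a function $F$ of $z_1,\dots,z_n$,
let $\av F$ be its average over the $n!$ permutations of the arguments.
For a procedure $\tau$, let $\chi_n(z_1,\dots,z_n)$ be the probability of $\tau>n$ given the observations.
We start from a standard completeness argument \cite{Halmos,LS}.

\begin{lemma}\label{lem:complete}
  A procedure is perfectly valid with survival sequence $(s_n)$
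  if and only if $\av\chi_n=s_n$ identically for each $n$.
\end{lemma}

\begin{proof}
  Sufficiency is clear.
  For necessity, fix $z_1,\dots,z_n$ and take $P:=\sum_it_i\delta_{z_i}$.
  The homogeneous polynomial
  \[
    \sum_{i_1,\dots,i_n}t_{i_1}\cdots t_{i_n}\bigl(\chi_n(z_{i_1},\dots,z_{i_n})-s_n\bigr)
  \]
  vanishes on the simplex, and hence identically.
  Its coefficient of $t_1\cdots t_n$ is $n!\,(\av\chi_n-s_n)$.
\end{proof}

Consider a statistic of the form
\[
  X_0:=0,\qquad X_n:=g_{n-1}(X_{n-1})L_n,
\]
where the functions $g_n:[0,\infty)\to[0,\infty)$ are increasing
(monotonicity is always understood in the wide sense).
Taking $g_n(x):=x+\pi_n$ for weights $\pi_n\ge0$ gives \emph{Shiryaev's statistic}
$X_n=\sum_{\nu<n}\pi_\nu L_{\nu+1}\cdots L_n$.
Taking $g_n(x):=\max(x,1)$ gives the \emph{CUSUM statistic}.

Fix any sequence $1=s_0\ge s_1\ge\dots\ge0$.
The \emph{permutation procedure} $\tau^*$ based on $X$, having reached step $n$,
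continues if $X_n<c_n$, stops if $X_n>c_n$, and continues with probability $\kappa_n$ if $X_n=c_n$.
So $\chi^*_0=1$ and
\[
  \chi^*_n=\chi^*_{n-1}\bigl(\ind_{\{X_n<c_n\}}+\kappa_n\ind_{\{X_n=c_n\}}\bigr).
\]
Here $c_n$ and $\kappa_n$ are symmetric measurable functions of $z_1,\dots,z_n$ defined recursively.
Among the values $t$ that $X_n$ takes on the permutations of $z_1,\dots,z_n$,
the threshold $c_n$ is the smallest with $\av(\chi^*_{n-1}\ind_{\{X_n\le t\}})\ge s_n$.
Then $\kappa_n$ is the smallest number in $[0,1]$ for which $\av\chi^*_n=s_n$.
Both exist because $\av\chi^*_{n-1}=s_{n-1}\ge s_n$.
By Lemma~\ref{lem:complete}, $\tau^*$ is perfectly valid.

\begin{theorem}\label{thm:exact}
  Among all perfectly valid procedures $\tau$ with survival sequence $(s_n)$:
  \begin{enumerate}
  \item[(a)]
    The permutation procedure based on Shiryaev's statistic minimizes
    $\sum_{\nu\le n}\pi_\nu\P_\nu(\tau>n)$ for all $n$ simultaneously.
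    In particular, it minimizes $\sum_\nu\pi_\nu\E_\nu(\tau-\nu)^+$.
  \item[(b)]
    If $\sum_ns_n<\infty$, the permutation procedure based on the CUSUM statistic minimizes
    \begin{equation}\label{eq:Moustakides}
      \frac{\sum_\nu\E_\nu\bigl((1-X_\nu)^+(\tau-\nu)^+\bigr)}
           {\sum_\nu\E_\infty\bigl((1-X_\nu)^+;\tau>\nu\bigr)}.
    \end{equation}
  \end{enumerate}
\end{theorem}

\noindent
If $\pi$ is a prior on the changepoint,
the first quantity in (a) is the probability that at time $n$ there is an undetected change.
If $\pi_\nu\equiv1$, part (a) says that $\tau^*$ minimizes $D$.
The ratio \eqref{eq:Moustakides} is the lower bound on Lorden's delay
that Moustakides \cite{Moustakides} minimizes to prove the optimality of Page's procedure.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
  For $z=(z_1,\dots,z_n)$ define two measures on $[0,\infty)$ by
  \[
    \mu_n^z(E):=\av\bigl(\chi_n\ind_{\{X_n\in E\}}\bigr),
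    \qquad
    \tilde\mu_n^z(E):=\av\bigl(\chi_{n-1}\ind_{\{X_n\in E\}}\bigr),
  \]
  and add a star when the procedure is $\tau^*$.
  By Lemma~\ref{lem:complete}, their total masses are $s_n$ and $s_{n-1}$.
  We prove by induction that $\mu_n^{*z}(E)\le\mu_n^z(E)$
  for all $z$ and all upper sets $E$ (open or closed half-lines, or the empty set).
  For $n=0$ we have equality.

  Let $z^{-i}$ be $z$ with $z_i$ deleted.
  Grouping the permutations by their last element gives
  \[
    \tilde\mu_n^z(E)=\frac1n\sum_{i=1}^n\mu_{n-1}^{z^{-i}}\bigl(\{x:g_{n-1}(x)L(z_i)\in E\}\bigr).
  \]
  The sets on the right are upper sets,
  so $\tilde\mu_n^{*z}(E)\le\tilde\mu_n^z(E)$ by the inductive assumption.
  The measure $\tilde\mu_n^z-\mu_n^z$ is nonnegative and has mass $a:=s_{n-1}-s_n$,
  whence $\mu_n^z(E)\ge\tilde\mu_n^z(E)-a$.
  If $c_n\notin E$, then $\mu_n^{*z}(E)=0$.
  If $c_n\in E$, all the mass removed by $\tau^*$ lies in $E$,
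  and $\mu_n^{*z}(E)=\tilde\mu_n^{*z}(E)-a$.
  In both cases the inductive step is complete.

  Integrating over $z$, we obtain
  \begin{equation}\label{eq:order}
    \E_\infty(g(X_n);\tau^*>n)\le\E_\infty(g(X_n);\tau>n)
  \end{equation}
  for every increasing $g\ge0$.
  Since the total masses are equal, the opposite inequality holds for bounded decreasing $g$.

  By a change of measure, the first sum in (a) equals $\E_\infty(X_n+\pi_n;\tau>n)$,
  and summing it over $n$ gives the second.
  So (a) follows from \eqref{eq:order}.
  For the CUSUM statistic, the identity $\max(X_n,1)=X_n+(1-X_n)^+$ gives, by induction,
  \[
    \max(X_n,1)=\sum_{\nu\le n}(1-X_\nu)^+L_{\nu+1}\cdots L_n.
  \]
  Hence the numerator of \eqref{eq:Moustakides} is $\sum_n\E_\infty(\max(X_n,1);\tau>n)$.
  Thus $\tau^*$ both minimizes the numerator and maximizes the denominator.
\end{proof}

Taking for $(s_n)$ the survival sequence of Page's procedure under $Q_0$,
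we obtain the best procedures that have the same validity guarantee as $\tau_c$.

\section{The price of perfect validity}
\label{sec:price}

In the rest of the paper we assume that, under both $Q_0$ and $Q_1$,
\emph{$\ln L$ has a continuous distribution and a finite second moment}.
Set
\[
  I:=\int\ln L\dd Q_1,\qquad I':=-\int\ln L\dd Q_0.
\]
The standard Shiryaev--Roberts procedure is $\sigma_A:=\min\{n:R_n\ge A\}$,
where $R_0:=0$ and $R_n:=(1+R_{n-1})L_n$.
We use the following known results as our benchmark.

\begin{proposition}[{\cite[Theorem 1]{PT}, \cite[Theorems 3.1 and 3.3]{TPP}}]\label{prop:classical}
  Every non-randomized procedure $\tau$ with $\E_\infty\tau\ge\E_\infty\sigma_A$ has $Y(\tau)\ge Y(\sigma_A)$.
  There are constants $\zeta>0$ and $C$ such that, as $A\to\infty$,
  \[
    \E_\infty\sigma_A\sim A/\zeta,
    \qquad
    D(\sigma_A)=d(\E_\infty\sigma_A)+o(1),
    \quad\text{where}\quad
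    d(x):=\frac{\ln x+C}{I}.
  \]
\end{proposition}

The price of perfect validity is determined by the distribution under $\P_0=Q_1^\infty$ of the perpetuity
\[
  V:=\sum_{\nu=0}^\infty\frac1{L_1\cdots L_\nu}=1+\frac1{L_1}+\frac1{L_1L_2}+\cdots.
\]
Let $v$ be its decreasing quantile function,
so that $v(U)$ is distributed as $V$ when $U$ is uniform on $(0,1)$, and let
\[
  \bar v(u):=\frac1{1-u}\int_u^1v(t)\dd t.
\]
Define
\begin{gather*}
  K:=-\frac1I\ln\int_0^1e^{-I\bar v(u)}\dd u,
  \qquad
  \Kg:=\int_0^1\bar v(u)\dd u,\\
  \Kc:=-\frac1I\ln\int_0^1e^{-Iv(u)}\dd u.
\end{gather*}

These constants are finite.
Indeed, $\E_0L_1^{-2/3}<1$ by Jensen's inequality,
so $\E_0V^{2/3}\le\sum_\nu(\E_0L_1^{-2/3})^\nu<\infty$.
This gives $v(u)=O(u^{-3/2})$ and $\bar v(u)=O(u^{-1/2})$.
Since $V$ is not constant, neither is $\bar v$,
and the inequality $\bar v\le v$ is strict on a set of positive measure.
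Therefore $K<\Kg$ (by Jensen's inequality again) and $K<\Kc$.

\begin{theorem}\label{thm:price}
  As $\gamma\to\infty$, the infimum of $D(\tau)$ is
  \begin{enumerate}
  \item[(a)] $d(\gamma)+K+o(1)$ over the perfectly valid procedures with ARL in $[\gamma,\infty)$;
  \item[(b)] $d(\gamma)+\Kg+o(1)$ over the perfectly valid procedures with $s_n=(1-1/\gamma)^n$;
  \item[(c)] $d(\gamma)+\Kc+o(1)$ over the conformal procedures with ARL in $[\gamma,\infty)$.
  \end{enumerate}
\end{theorem}

\noindent
The lower bounds are proved in Appendix~\ref{app:lower},
and the upper bounds in Appendices~\ref{app:p} and~\ref{app:upper}.
By Theorem~\ref{thm:exact}, the infimum in (b) is attained by a permutation procedure.
The lower bounds in (a) and (b) use validity only under $Q_0^\infty$ and $Q_1^\infty$,
so validity under all other IID distributions comes at no further asymptotic cost.

Here is the intuition behind the formulas.
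Late changes can be detected almost as quickly as if $Q_0$ were trusted,
and the price comes from the first few changepoints.
After such a change the data look like a sample from $Q_1$,
and the delay has the order of $\gamma$.
The total contribution of these changepoints to $D(\tau)$ is about $\E_0(V\tau)/\gamma$.
Perfect validity fixes the distribution of $\tau$ under $\P_0$ but not its dependence on $V$,
so it is best to stop in the decreasing order of $V$.
A general procedure can do this when the bag of observations looks like $Q_1$,
and watch for late changes when it looks like $Q_0$.
A conformal procedure cannot tell these two situations apart,
and this is why $\Kc>K$.

\section{Computing the price in two special cases}
\label{sec:special}

First let $Q_0$ and $Q_1$ have the densities $2z$ and $2(1-z)$ on $(0,1)$,
as in the example of \cite[Sect.~4]{TPP}.
Then $I=1$ and $\P_0(1/L_1>y)=(1+y)^{-2}$.
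The distribution of $V$ is the unique fixed point of the map $V\mapsto1+V/L_1$,
with $V$ and $L_1$ taken independent.
As $\E_0\min(1,1/(tL_1))=1/(1+t)$, this fixed point is given by $\P_0(V>x)=1/x$, $x\ge1$.
So $v(u)=1/u$, and
\begin{gather*}
  K=-\ln\int_0^1u^{1/(1-u)}\dd u\approx1.47,
  \qquad
  \Kg=\frac{\pi^2}{6}\approx1.64,\\
  \Kc=-\ln\int_0^1e^{-1/u}\dd u\approx1.91.
\end{gather*}
In this case perfect validity costs, asymptotically, less than one and a half observations.

Next let $Q_0:=N(0,1)$ and $Q_1:=N(\mu,1)$, so that $I=I'=\mu^2/2$.
The experiments in \cite{VNG} use small changes, for which the constants have simple limits.

\begin{proposition}\label{prop:Gauss}
  Let $E_1(t):=\int_t^\infty s^{-1}e^{-s}\dd s$.
  As $\mu\to0$, we have $I\Kg\to1$,
  \[
    IK\to-\ln\int_0^\infty e^{-t-e^tE_1(t)}\dd t\approx0.80,
    \qquad
    I\Kc\to-\ln\int_0^\infty e^{-t-1/t}\dd t\approx1.27.
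  \]
\end{proposition}

\begin{proof}
  Let $M_t:=\exp(W_t-t/2)$ for a standard Brownian motion $W$.
  Then $IV$ is distributed as $\frac{\mu^2}2\sum_\nu M_{\nu\mu^2}$.
  For $|\mu|\le1$ this is at most $\sum_{j\ge0}\max_{t\in[j,j+1]}M_t$,
  which has a finite moment of order $2/3$,
  and it converges a.s.\ to $\frac12\int_0^\infty M_t\dd t$.
  By Dufresne's identity \cite{Dufresne},
  the limit is the reciprocal of a standard exponential random variable.
  Hence, with $t:=-\ln(1-u)$, we have $Iv(u)\to1/t$ and $I\bar v(u)\to e^tE_1(t)$,
  while $I\bar v(u)=O(u^{-1/2})$ uniformly in $\mu$.
  It remains to use dominated convergence and $\int_0^\infty E_1(t)\dd t=1$.
\end{proof}

Since $d(e\gamma)=d(\gamma)+1/I$,
for a small change in mean a distribution-free geometric run length
costs about as much as multiplying the ARL by $e$.

\section{Efficiency of the conformal CUSUM procedure}
\label{sec:CUSUM}

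By Theorem~\ref{thm:price}(c), some conformal procedures lose only an additive constant.
The conformal CUSUM procedure loses much more, even when the soft model is correct.

\begin{theorem}\label{thm:CUSUM}
  Let $\gamma$ be the ARL of the procedure \eqref{eq:CUSUM}.
  As $c\to\infty$,
  \[
    D(\tau_c)\ge\left(\frac1I+\frac1{I'}-o(1)\right)\ln\gamma.
  \]
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:CUSUM}.
For a Gaussian change in mean, the average delay is thus asymptotically at least twice the optimum.
The reason is that $\tau_c$ misses changes occurring before time about $(\ln\gamma)/I'$
and then forgets the evidence for them.

\begin{remark}
  Theorem~\ref{thm:CUSUM} concerns the first alarm or, equivalently,
  repeated use in which the old observations are discarded after each alarm (as after retraining).
  It does not cover the later alarms of the version in \cite{VNG}, which keeps all observations.
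\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Perfect validity is strong enough to single out exactly optimal procedures,
and yet it adds only a constant to the average delay.
Conformal p-values suffice to keep the loss bounded but not to make it minimal.
Several questions remain open:
\begin{itemize}
\item
  Computing the permutation thresholds directly from their definition is infeasible for large $n$.
  Can they be approximated efficiently without losing perfect validity?
\item
  Theorem~\ref{thm:price}(c) is for the nonconformity measure $L$.
  Can nonconformity measures that depend on the bag reduce $\Kc$?
\item
  What is the price of perfect validity when the soft model is composite?
\end{itemize}

\appendix

\section{Proof of the lower bounds in Theorem~\ref{thm:price}}
\label{app:lower}

Since $d$ is increasing, we may take $\gamma$ to be the ARL of the procedure $\tau$ in question.
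The function $\psi(x):=xd(x)$, with $\psi(0):=0$, is convex.
By Proposition~\ref{prop:classical}, for each $\epsilon>0$ there is $b_\epsilon$
such that every non-randomized procedure with finite ARL $x$ has $Y\ge\psi(x)-\epsilon x-b_\epsilon$
(for large $x$, compare it with $\sigma_A$ for $A$ slightly less than $\zeta x$).

For an integer $a\ge0$, let $Z_a$ be the conditional $\P_\infty$-expectation of $(\tau-a)^+$
given $z_1,\dots,z_a$ and the random numbers.
Applying the last bound conditionally, we get
\begin{equation}\label{eq:late}
  \sum_{\nu\ge a}\E_\nu(\tau-\nu)^+\ge\E_\infty\psi(Z_a)-\epsilon\E_\infty Z_a-b_\epsilon.
\end{equation}
This holds for every stopping time with a finite mean, even one that can take the value $0$.
We also need a version for bounded ranges of changepoints.

\begin{lemma}\label{lem:censored}
  Fix an integer $J\ge2$.
  Let $a\le b$, where either $b\le J\gamma$ or $b=\infty$,
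  and suppose $\P_\infty(a<\tau<b)\le1/J$.
  Set $x:=\sum_{a\le n<b}\P_\infty(\tau>n)$.
  Then, uniformly in $\tau$, $a$, and $b$,
  \[
    y:=\sum_{a\le\nu<b}\E_\nu(\tau-\nu)^+\ge\frac{\psi(Jx)}{J}-o(\gamma).
  \]
\end{lemma}

\begin{proof}
  If $b=\infty$, then $Z_a$ has mean $x$ and vanishes outside an event of probability at most $1/J$.
  So the claim follows from \eqref{eq:late} and Jensen's inequality.

  Let $b\le J\gamma$.
  We build a stopping time $\rho$ that works in rounds.
  Each round starts a new copy of $\tau$, feeds it $a$ observations simulated from $Q_0$,
  and then feeds it fresh real observations until the copy stops or reaches time $b$.
  The round is final if $a<\tau<b$.
  Otherwise it is declared final with a constant probability,
  chosen so that under $\P_\infty$ a round is final with probability exactly $1/J$.
  Let $\rho$ be the number of real observations used by the end of the first final round.
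  Under $\P_\infty$ the number of rounds is geometric with mean $J$,
  so $\E_\infty\rho=Jx$ by Wald's identity, and $\E_\infty\rho^2=O(\gamma^2)$.

  Let $\rho'$ be Page's procedure with threshold $\gamma^5$ applied to the real observations.
  By Ville's inequality, $\P_\infty(\rho'\le n)\le n\gamma^{-5}$.
  Hence
  \[
    \E_\infty(\rho-\rho')^+
    =\sum_n\P_\infty(\rho'\le n<\rho)
    \le\sum_{n\le\gamma^2}\frac n{\gamma^5}+\sum_{n>\gamma^2}\frac{\E_\infty\rho^2}{n^2}=O(1).
  \]
  So \eqref{eq:late} and Jensen's inequality give $Y(\rho\wedge\rho')\ge\psi(Jx)-o(\gamma)$.

  Now suppose a change happens during a round, at the copy's time $\nu\in[a,b)$.
  If $\tau<b$, the round is final and the delay is at most $\tau-\nu$.
  Otherwise the delay is at most $b-\nu\le\tau-\nu$ plus the remaining time until $\rho'$.
  The latter has conditional mean $O(\ln\gamma)$,
  being at most the time that a random walk with drift $I$ needs to rise by $5\ln\gamma$.
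  Summing over the changepoints and the rounds,
  \[
    Y(\rho\wedge\rho')\le J\Bigl(y+O(\ln\gamma)\sum_{a\le\nu<b}\P_\nu(\tau\ge b)\Bigr).
  \]
  By Markov's inequality, applied to the terms with $b-\nu>\sqrt\gamma$,
  the last sum is at most $\sqrt\gamma+y/\sqrt\gamma$.
  Since $\psi(Jx)=O(\gamma\ln\gamma)$, the two bounds on $Y(\rho\wedge\rho')$ imply the claim.
\end{proof}

Fix $m$ and set $V_m:=\sum_{\nu<m}1/(L_1\cdots L_\nu)$.
Define $v_m$ and $\bar v_m$ from $V_m$ in the same way as $v$ and $\bar v$ were defined from $V$,
and set $\bar v_m(1):=0$.
As $m\to\infty$, they increase to $v$ and $\bar v$ almost everywhere.
Since $\mathrm d\P_\nu/\mathrm d\P_0=1/(L_1\cdots L_\nu)$,
\begin{equation}\label{eq:early}
  \sum_{\nu<m}\E_\nu(\tau-\nu)^+\ge\E_0(V_m\tau)-m^2.
\end{equation}
Perfect validity gives $\P_0(\tau>n)=s_n$.
The integral of $V_m$ over an event of probability $s_n$ is at least $\int_{1-s_n}^1v_m$, and so
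\begin{equation}\label{eq:rearrange}
  \E_0(V_m\tau)=\sum_n\E_0(V_m;\tau>n)\ge\sum_ns_n\bar v_m(1-s_n).
\end{equation}
We will use Gibbs' inequality:
for nonnegative random variables $\phi$ and $\xi$ with $\E\phi=r$,
\begin{equation}\label{eq:Gibbs}
  \E\left(\phi\xi+\frac{\phi\ln\phi}I\right)\ge\frac rI\ln\frac{r}{\E e^{-I\xi}},
\end{equation}
with equality when $\phi$ is proportional to $e^{-I\xi}$.

\paragraph{Part (a).}
Fix $J\ge2$.
Set $t_j:=\max(m,\min\{n:s_n\le1-j/J\})$ for $j=0,\dots,J-1$, and $t_J:=\infty$.
Then $t_0=m$, and $t_{J-1}\le J\gamma$ for large $\gamma$ by Markov's inequality.
For $t_j\le n<t_{j+1}$ we have $j/J\le1-s_n\le(j+1)/J$,
and therefore $\P_\infty(t_j<\tau<t_{j+1})\le1/J$.
Define $\phi_j$ by $\sum_{t_j\le n<t_{j+1}}s_n=\gamma\phi_j/J$.
The average of the $\phi_j$ is $1-O(1/\gamma)$.
Apply Lemma~\ref{lem:censored} to each range $[t_j,t_{j+1})$ and add \eqref{eq:early}.
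As $\bar v_m$ is decreasing, \eqref{eq:rearrange} and \eqref{eq:Gibbs} give
\begin{align*}
  D(\tau)-d(\gamma)
  &\ge\frac1J\sum_{j=0}^{J-1}\left(\phi_j\bar v_m\Bigl(\frac{j+1}J\Bigr)+\frac{\phi_j\ln\phi_j}I\right)-o(1)\\
  &\ge-\frac1I\ln\left(\frac1J\sum_{j=1}^Je^{-I\bar v_m(j/J)}\right)-o(1).
\end{align*}
Let $\gamma\to\infty$, then $J\to\infty$, and then $m\to\infty$.

\paragraph{Part (b).}
Now $s_n=\gamma(s_n-s_{n+1})$,
so the right-hand side of \eqref{eq:rearrange} is at least $\gamma\int_0^1\bar v_m$.
By \eqref{eq:late} with $a=m$ and Jensen's inequality,
the changepoints $\nu\ge m$ contribute at least $\gamma d(\gamma)-o(\gamma)$ to $Y(\tau)$.
Add \eqref{eq:early}, divide by $\gamma$, and let $\gamma\to\infty$ and then $m\to\infty$.

\paragraph{Part (c).}
Let $\Psi$ be the increasing map carrying the distribution of $L$ under $Q_0$ to its distribution under $Q_1$.
Both are continuous, so under $\P_\infty$ replacing each $L_n$ by $\Psi(L_n)$ a.s.\ leaves the p-values unchanged.
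Hence $\E_0(V_m\tau)=\E_\infty(\xi\tau)$,
where $\xi$ is $V_m$ computed from the $\Psi(L_n)$.
As $\xi$ is a function of $z_1,\dots,z_m$, this is at least $\E_\infty(\xi Z_m)$.
Set $\phi:=Z_m/\gamma$, so that $\E_\infty\phi=1-O(1/\gamma)$.
By \eqref{eq:late}, \eqref{eq:early}, and \eqref{eq:Gibbs},
\[
  D(\tau)-d(\gamma)
  \ge\E_\infty\left(\phi\xi+\frac{\phi\ln\phi}I\right)-o(1)
  \ge-\frac1I\ln\E_0e^{-IV_m}-o(1).
\]
Let $\gamma\to\infty$ and then $m\to\infty$.

\section{Conformal p-values near the changepoint}
\label{app:p}

Set $u_n:=Q_0(\{z:L(z)>L_n\})$.
Under $Q_0$ it is uniform, and $f(u_n)=L_n$ a.s.;
so under $Q_1$ it has density $f$.
If $F_\nu$ is the empirical distribution function of $u_1,\dots,u_\nu$,
the definition of the p-values gives
\begin{equation}\label{eq:p-u}
  p_{\nu+j}\le F_\nu(u_{\nu+j})+j/\nu.
\end{equation}

\begin{lemma}\label{lem:p}
  Fix $\delta>0$ and $M>0$.
  The following hold as $\gamma\to\infty$,
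  uniformly in $\nu,k\ge\gamma^\delta$ and $w,m\le M\ln\gamma$.
  \begin{enumerate}
  \item[(a)]
    Under $\P_\nu$, the distribution of $(p_{\nu+1},\dots,p_{\nu+w})$
    is within $o(1/\ln\gamma)$ in total variation of that of $w$ independent draws from the density $f$.
  \item[(b)]
    There are functions $B_0,\dots,B_{m-1}$ of $p_1,\dots,p_k$ and random numbers
    whose joint distribution under randomness is the $\P_0$-distribution of $(1/(L_1\cdots L_i))_{i<m}$
    and which satisfy
    \[
      \max_{i<m}\E_0\bigl|B_i-1/(L_1\cdots L_i)\bigr|=o(1/\ln\gamma).
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\Pi:=\prod_{j=1}^wL_{\nu+j}$ and $\Pi':=\prod_{j=1}^wf(p_{\nu+j})$.
  Both have mean $1$ under $\P_\infty$, so
  \[
    \E_\infty|\Pi-\Pi'|
    =2\E_\nu\left(1-\frac{\Pi'}{\Pi}\right)^+
    \le2\sum_{j=1}^w\E_\nu\left(1-\frac{f(p_{\nu+j})}{f(u_{\nu+j})}\right)^+.
  \]
  Set $\eta:=\gamma^{-\delta/3}$, and let $f:=0$ on $(1,\infty)$.
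  By \eqref{eq:p-u} and Hoeffding's inequality,
  $\P_\nu(p_{\nu+j}>u_{\nu+j}+\eta)\le\exp(-\gamma^{\delta/3})$ for large $\gamma$.
  As $f$ is decreasing, the $j$th term of the sum is at most this probability plus
  \[
    \int_0^1\bigl(f(u)-f(u+\eta)\bigr)\dd u
    =\int_0^\eta f(u)\dd u
    \le\sqrt\eta+Q_1(L>1/\sqrt\eta).
  \]
  The right-hand side is $o(1/\ln^2\gamma)$, since $\ln L$ has a finite second moment under $Q_1$.
  Therefore
  \begin{equation}\label{eq:L1}
    \E_\infty|\Pi-\Pi'|=o(1/\ln\gamma).
  \end{equation}
  The two distributions in (a) are obtained by weighting $\P_\infty$ by $\Pi$ and by $\Pi'$,
  which proves (a).

  For (b), read the first $k$ observations backwards and interchange $Q_0$ and $Q_1$.
  Namely, let $q_i$ be the conformal p-value of $z_i$ in the sequence $z_k,z_{k-1},\dots,z_i$
  for the reversed order (which corresponds to $1/L$), computed with fresh smoothing variables.
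  Let $\tilde f$ be the betting function for the pair $(Q_1,Q_0)$,
  and set $B_i:=\tilde f(q_1)\cdots\tilde f(q_i)$.
  The $q_i$ depend on the observations only through their order,
  and they are independent and uniform under randomness.
  This gives the claim about the distribution.
  The bound is \eqref{eq:L1} for the reversed sequence, with $k-i$ in place of $\nu$.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{thm:price}}
\label{app:upper}

Fix $\epsilon\in(0,1/4)$ and a finite set $\Lambda\subset(0,\infty)$ of \emph{rates}.
Throughout, $\gamma$ is large.
As $f$ is decreasing and not constant, $\Delta:=1/2-\int_0^1uf(u)\dd u>0$.
Set
\[
  w:=\lceil16\Delta^{-2}\ln\gamma\rceil,
  \qquad
  m:=\lceil8w/\Delta\rceil,
  \qquad
  k:=\lceil\sqrt\gamma\,\rceil.
\]
Divide time into the blocks $(jk,(j+1)k]$, $j=0,1,\dots$.

\subsection*{Block rules}

The \emph{block rule} with rate $\lambda\in\Lambda$
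uses only the p-values of one block and fresh random numbers.
It watches for signals of two kinds.
\begin{itemize}
\item
  A \emph{main signal} comes from the chain $r\mapsto(1+r)f(p_n)$,
  which signals and is reset to $0$ whenever it reaches $A:=(1+\epsilon)\zeta\gamma/\lambda$.
  At the start of the block the chain is drawn from its stationary distribution,
  $\sum_{n\ge0}\P_\infty(R_n\in\cdot\,,\sigma_A>n)/\E_\infty\sigma_A$.
  For independent uniform p-values it signals at each step with probability
  $1/\E_\infty\sigma_A\sim\lambda/((1+\epsilon)\gamma)$.
  If after some step the p-values switch to independent draws from $f$,
  the expected time to the next signal (ignoring the end of the block) is
  $D(\sigma_A)=d((1+\epsilon)\gamma/\lambda)+o(1)$.
\item
  A \emph{backup signal} occurs when the last $w$ p-values all belong to the block
  and their mean is at most $1/2-\Delta/4$.
  For independent uniform p-values this has probability at most $\gamma^{-2}$ at each step,
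  by Hoeffding's inequality.
\end{itemize}
The rule stops at the first step $n$ at which there is a signal or $\omega_n\le\beta_n$,
where the \emph{coins} $\omega_n$ are independent and uniform.
We choose the constants $\beta_n$ recursively so that, under randomness,
the conditional probability of stopping at each step is exactly $\lambda/\gamma$.
This is possible because the conditional probability of a signal is at most
\[
  \frac{1/\E_\infty\sigma_A+\gamma^{-2}}{(1-\lambda/\gamma)^k}
  \le\left(1-\frac\epsilon2\right)\frac\lambda\gamma.
\]
The same bound shows that $\beta_n\ge\epsilon\lambda/(2\gamma)$.

A \emph{block procedure} applies block rules to successive blocks.
It chooses the rate $\lambda_j\in\Lambda$ for block $j$
using the earlier p-values and random numbers other than the coins,
and it may also stop between blocks on the same basis.
We allow it to \emph{set aside} $z_{m+1},\dots,z_{2m}$.
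In this case the p-values are computed from the remaining sequence of observations,
and $p_{m+1},\dots,p_{2m}$ are replaced by independent uniform random numbers.
Formulas \eqref{eq:indep} and \eqref{eq:p-u} and Lemma~\ref{lem:p} are then applied to the remaining sequence.

A block procedure is perfectly valid, and it is bounded by
\[
  \bar\tau:=\min\{n:\omega_n\le\epsilon\min\Lambda/(2\gamma)\},
\]
which depends only on the coins and satisfies $\E\bar\tau^2=O(\gamma^2)$.
So if events $E_\nu$ do not depend on the coins and $\P_\nu(E_\nu)=O(\gamma^{-2})$ uniformly in $\nu$, then
\begin{equation}\label{eq:rare}
  \sum_\nu\E_\nu\bigl((\tau-\nu)^+;E_\nu\bigr)\le O(\gamma^{-2})\,\E\bar\tau^2=O(1).
\end{equation}

\begin{lemma}\label{lem:block}
  For a block procedure $\tau$ and each $\nu\ge m$,
  we have $\tau\le\max(\nu,2m)+2w$ outside an event of $\P_\nu$-probability at most $3\gamma^{-2}$
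  that does not depend on the coins.
  Moreover,
  \[
    \sum_{\nu\ge m}\E_\nu(\tau-\nu)^+
    \le\E_\infty\sum_{\nu<\tau}d\left(\frac{(1+\epsilon)\gamma}{\lambda_{\lfloor\nu/k\rfloor}}\right)+o(\gamma).
  \]
\end{lemma}

\begin{proof}
  Take the first $w$ consecutive post-change observations that are not set aside and lie in one block.
  They are among the first $2w$ retained post-change observations,
  and at least $m$ pre-change observations are retained.
  By the Dvoretzky--Kiefer--Wolfowitz inequality,
  the empirical distribution function in \eqref{eq:p-u} is within $\Delta/4$ of the identity
  with probability at least $1-2\gamma^{-2}$.
  By Hoeffding's inequality, the mean of the $w$ values $u_n$ is at most $1/2-3\Delta/4$
  with probability at least $1-\gamma^{-2}$.
  If both events happen, \eqref{eq:p-u} and $2w/m\le\Delta/4$ imply a backup signal.
  This proves the first claim,
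  and by \eqref{eq:rare} we may assume that this signal occurs.

  The changepoints $\nu<k$ then contribute $O(k\ln\gamma)=o(\gamma)$.
  The later changepoints that are within $w$ of the end of a block contribute at most
  $2w^2\sum_j\P_\infty(\tau>jk)=O(w^2\gamma/k)=o(\gamma)$.
  For the others, $jk\le\nu\le(j+1)k-w$ with $j\ge1$,
  the delay is at most $\ind_{\{\tau>jk\}}\min(N_\nu,w)$,
  where $N_\nu$ is the time from $\nu$ to the next main signal.
  By \eqref{eq:indep} and Lemma~\ref{lem:p}(a),
  the conditional mean of $\min(N_\nu,w)$ given the p-values and random numbers of the earlier blocks is at most
  \[
    D(\sigma_A)+w\cdot o(1/\ln\gamma)=d((1+\epsilon)\gamma/\lambda_j)+o(1).
  \]
  The earlier blocks have the same distribution under $\P_\nu$ and $\P_\infty$.
  Under $\P_\infty$, replacing $\ind_{\{\tau>jk\}}$ by $\ind_{\{\tau>\nu\}}$
  changes the resulting expectation by a factor of $1+O(k/\gamma)$.
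  It remains to sum over $\nu$ and use $\E_\infty\tau=O(\gamma)$.
\end{proof}

To deal with the early changepoints, apply Lemma~\ref{lem:p}(b) to the first block
and set $\hat V:=B_0+\dots+B_{m-1}$.
Under randomness $\hat V$ is distributed as $V_m$ under $\P_0$; in particular, its mean is $m$.
By the probability integral transform, we can write $\hat V=v_m(U)\le v(U)$,
where $U$ is uniform under randomness and is known at time $k$.
Since $\E_0|V_m-\hat V|=o(1)$, every $\tau\le\bar\tau$ satisfies
\begin{equation}\label{eq:early-upper}
  \sum_{\nu<m}\E_\nu\tau
  =\E_0(V_m\tau)
  \le\E_0(\hat V\tau)+\E_0|V_m-\hat V|\,\E\bar\tau
  =\E_0(\hat V\tau)+o(\gamma).
\end{equation}
The procedures constructed below have ARL $(1+o(1))\gamma$.
This suffices for (a) and (c), as we can replace $\gamma$ by $(1+\epsilon)\gamma$.

\subsection*{Part (c)}

Let $\phi\ge0$ be a step function on $[0,1]$ that has integral $1$ and vanishes near $0$.
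Set nothing aside and use rate $1$ in the first block.
At time $k$, stop if $\phi(U)=0$, and otherwise use rate $1/\phi(U)$ in all later blocks.
This procedure is conformal.
Under randomness, given the first block and no alarm in it,
its expected remaining run length is $\gamma\phi(U)$.
So its ARL is $\gamma+O(k)$, and $\E_0(\hat V\tau)\le mk+\gamma\int_0^1\phi v$.
By Lemma~\ref{lem:block} and \eqref{eq:early-upper},
\[
  D(\tau)\le d(\gamma)+\int_0^1\left(\phi v+\frac{\phi\ln\phi}I\right)+\frac{\ln(1+\epsilon)}I+o(1).
\]
Approximate $e^{-Iv}$ from below by step functions vanishing near $0$, and normalize them to obtain $\phi$.
As $ve^{-Iv}$ is bounded, the integral tends to $\Kc$, by the case of equality in \eqref{eq:Gibbs}.
Finally, let $\epsilon\to0$.

\subsection*{Parts (a) and (b)}

Let $\phi>0$ be a step function on $[0,1]$ with integral $1$.
Set
\[
  h(u):=\int_0^u\frac{\phi(t)}{1-t}\dd t,
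  \qquad
  \lambda(t):=\frac1{\phi(h^{-1}(t))},
\]
so that $\exp(-\int_0^t\lambda)=1-h^{-1}(t)$.
Let $\tau^0$ be the block procedure that sets aside $z_{m+1},\dots,z_{2m}$
and uses the rates $\lambda_j:=\lambda(jk/\gamma)$.
Since $\lambda$ is a step function, the survival sequence of $\tau^0$ satisfies
\[
  s_{\lfloor t\gamma\rfloor}\to1-h^{-1}(t),
  \qquad
  s_n\le\exp\Bigl(-\int_0^{n/\gamma}\lambda+O(k/\gamma)\Bigr).
\]
By dominated convergence and the substitution $t=h(u)$,
\begin{equation}\label{eq:profile}
  \frac1\gamma\sum_ns_n\to1,
  \qquad
  \frac1\gamma\sum_ns_n\ln\frac1{\lambda_{\lfloor n/k\rfloor}}\to\int_0^1\phi\ln\phi.
\end{equation}
Also, the quantile function $G(u):=\min\{n:s_n\le1-u\}$ satisfies
$G(u)\le\gamma h(u)+O(k)$ uniformly in $u$.

Next we define an alarm time $T$ that is scheduled at time $k$.
Set
\[
  H(u):=1-s_k+\P(U\le u,\ \tau^0>k),
\]
where the probability is the same for all IID data.
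Given $\tau^0>k$, the random variable $H(U)$ is uniform on $(1-s_k,1)$,
and $H(U)\le U+O(k/\gamma)$.
Using one more coin $\omega_0$, set
\[
  T:=
  \begin{cases}
    G(H(U)) & \text{if }H(U)\le1-\epsilon,\\
    G(1-\epsilon\omega_0) & \text{otherwise}.
  \end{cases}
\]
Under randomness, $T$ and $\tau^0$ have the same conditional distribution given $\tau^0>k$.

Let $E$ be the event that the mean of $u_{m+1},\dots,u_{2m}$ is at most $1/2-\Delta/2$,
i.e., that the observations set aside look like a sample from $Q_1$.
Our procedure is
\[
  \tau:=
  \begin{cases}
    T & \text{if $\tau^0>k$ and $E$ happens},\\
    \tau^0 & \text{otherwise}.
  \end{cases}
\]
Under randomness $E$ is independent of $(\tau^0,T)$.
So $\tau$ is perfectly valid with survival sequence $(s_n)$.
After adding $G(1-\epsilon\omega_0)$ to $\bar\tau$,
we still have $\tau\le\bar\tau$ and $\E\bar\tau^2=O(\gamma^2)$,
so \eqref{eq:rare} and \eqref{eq:early-upper} apply to $\tau$.

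For $\nu\ge2m$, Hoeffding's inequality gives $\P_\nu(E)\le\gamma^{-2}$.
For $m\le\nu<2m$, we have $\tau^0\le k$ outside the exceptional event of Lemma~\ref{lem:block}.
Thus, by \eqref{eq:rare}, replacing $\tau^0$ by $\tau$
adds at most $O(1)$ to the contribution of the changepoints $\nu\ge m$.

For $\nu<m$ we use \eqref{eq:early-upper}.
Under $\P_0$, the event $E$ has probability at least $1-\gamma^{-2}$
and is independent of $(\hat V,\bar\tau)$.
Hence $\E_0(\hat V\tau)\le mk+\E_0(\hat VT)+o(1)$.
If $U\le1-2\epsilon$, then $T\le\gamma h(U)+O(k)$, as $h$ is Lipschitz on $[0,1-\epsilon]$.
If $U>1-2\epsilon$, then $\hat V\le v(1/2)$ and
$T\le\gamma(\max\phi)\ln(1/(\epsilon\omega_0))+O(k)$.
By Fubini's theorem, $\int_0^1vh=\int_0^1\phi\bar v$.
Therefore
\[
  \frac{\E_0(\hat VT)}\gamma
  \le\int_0^1\phi\bar v+2\epsilon\,v(1/2)(\max\phi)\ln\frac e\epsilon+o(1).
\]
Combining this with Lemma~\ref{lem:block} and \eqref{eq:profile}, we obtain
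\[
  \limsup_{\epsilon\to0}\limsup_{\gamma\to\infty}\bigl(D(\tau)-d(\gamma)\bigr)
  \le\int_0^1\left(\phi\bar v+\frac{\phi\ln\phi}I\right).
\]
For $\phi\equiv1$ we have exactly $s_n=(1-1/\gamma)^n$,
and the right-hand side is $\Kg$, which proves (b).
For (a), let $\phi$ tend uniformly to the bounded increasing function
$e^{-I\bar v}/\int_0^1e^{-I\bar v}$.
Since $\bar v$ is integrable, the right-hand side tends to $K$.

\section{Proof of Theorem~\ref{thm:CUSUM}}
\label{app:CUSUM}

Under randomness, $\tau_c$ is distributed as Page's procedure with threshold $c$ under $\P_\infty$
\cite[Proposition 1]{VNG}; in particular, $c\le\gamma<\infty$.
The average delay of Page's procedure is at most
the mean time that a random walk with drift $I$ needs to rise by $\ln c$,
which is $(1+o(1))(\ln c)/I$.
By \eqref{eq:late}, it is at least $d(\gamma)-o(1)$.
Hence $\ln\gamma\sim\ln c$.

Fix $\epsilon\in(0,1)$ and set
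$m:=\lfloor(1-\epsilon)(\ln\gamma)/I'\rfloor$ and $k:=\lceil\gamma^{\epsilon/4}\rceil$.
Let $E$ be the event that $S_n/S_i\ge c$ for some $i<k$ and $n>i$.
By Ville's inequality, $\P_0(E)\le k/c$.
So, by the strong law of large numbers, uniformly in $\nu<m$,
\[
  \P_\nu(E)
  \le\P_\infty\left(\frac1{L_1\cdots L_\nu}>\gamma^{1-\epsilon/2}\right)+\gamma^{1-\epsilon/2}\,\frac kc
  \to0.
\]
Outside $E$ we have $\tau_c=k+\tau'$,
where $\tau'$ is the rule \eqref{eq:CUSUM} applied to $p_{k+1},p_{k+2},\dots$.
Under $\P_0$, $\tau'$ has the same survival sequence $(s_n)$ as $\tau_c$
and is independent of the variable $B_\nu$ of Lemma~\ref{lem:p}(b), whose mean is $1$.
Therefore, uniformly in $n$ and $\nu<m$,
\[
  \P_\nu(\tau_c>k+n)
  \ge\E_0\left(\frac1{L_1\cdots L_\nu};\tau'>n\right)-o(1)
  \ge s_n-o(1).
\]

Restarting CUSUM can only postpone its alarm, so $s_{n+n'}\le s_ns_{n'}$.
As $s_{\lceil2\gamma\rceil}\le1/2$,
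the ratio $\sum_{n\ge M\gamma}s_n/\gamma$ tends to $0$ as $M\to\infty$, uniformly in $c$.
Summing the last display over $n<M\gamma$ and letting $M$ grow,
we get $\E_\nu(\tau_c-\nu)^+\ge(1-o(1))\gamma$ uniformly in $\nu<m$.
By \eqref{eq:late} with $a=m$ and Jensen's inequality,
the remaining changepoints contribute at least $\gamma d(\gamma)-o(\gamma)$ to $Y(\tau_c)$.
Hence $D(\tau_c)\ge d(\gamma)+(1-o(1))m$, and it remains to let $\epsilon\to0$.

\end{document}
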